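# A Short Proof of the Error Bound for Synthetic Control Weights Fitted by the Multivariate Square-root Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Song and Abadie (2025) fit Synthetic Control weights for many treated units by the Multivariate Square-root Lasso, and their main theorem bounds the Frobenius error of these weights. We prove that theorem, with the same constant and a weaker condition on the tuning parameter, from one identity and one chain of inequalities. The identity moves the noise from the loss into the penalty, where it can be handled entry by entry. No subdifferential formula or auxiliary lemma is needed. We also observe that the curvature assumption of the original theorem cannot hold unless the true weights vanish. Our proof does not rely on this defect: it works equally well under a local assumption, which we verify from an ordinary restricted eigenvalue condition.

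## 1 Introduction

The Synthetic Control method (Abadie, Diamond and Hainmueller, 2010) predicts the untreated outcome of a treated unit by a weighted combination of control units. When many units are treated, their regressions share one design matrix. Shen, Song and Abadie (2025), henceforth SSA, use this fact to estimate all the weights in a single convex program, with a nuclear norm loss and a Lasso penalty.

Their main result, Theorem 1, bounds the estimation error of this program. Its proof describes the subdifferential of the loss and bounds all its elements. It then uses optimality once to place the error in a cone, and a second time to bound its size. This takes four lemmas, two of which depend on results of Molstad (2022). This paper makes three contributions.

First, we give a direct proof. Subtracting a linear function from the loss and adding it to the penalty leaves a loss that is minimized at the true weights. The new penalty is a sum of V-shaped functions of single entries, and their slopes give the cone and the error bound together.

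Second, we remove a term from the condition on the tuning parameter, and we require curvature only within a radius $r$ of the true weights. The theorem of SSA follows from the case $r=\infty$. A finite radius is needed for the hypothesis to be satisfiable with nonzero weights.

Third, we verify the local hypothesis under a restricted eigenvalue condition, for an error matrix of any shape and rank. This part shows that the statement has content. It is not used in the proof of the main theorem.

## 2 Related Work

**Multivariate Square-root Lasso.** The estimator is due to van de Geer and Stucky (2016) and extends the Square-root Lasso of Belloni, Chernozhukov and Wang (2011). The closest predecessor of the theorem of SSA is Theorem 1 of Molstad (2022), who introduced the curvature constant used below. That theorem assumes an error matrix of full column rank and has the factor $(c+1)/(c-1)$ where SSA have $(c+1)/c$. Molstad's Theorem 2 uses local curvature to obtain an asymptotic bound for Gaussian errors with fewer responses than observations. Our Corollary 1 is a finite-sample counterpart, modeled on Theorem 1 of Belloni et al. (2011).

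**Error Bounds for Penalized Estimators.** Comparing the objective at the estimate and at the truth, and restricting curvature to a cone, are standard devices (Bickel, Ritov and Tsybakov, 2009; Negahban et al., 2012). Our inequality (7) is a form of their basic inequality, and our contribution is the short route to it and from it. We pass to a finite radius by the convexity argument of van de Geer (2007). Quadratic growth properties of the nuclear norm are studied by Zhou and So (2017) and Cui, Ding and Zhao (2017). Lemma A.1 is an explicit inequality of that kind, and a closely related quadratic form appears in Molstad's Assumption A5.

## 3 Problem Setup

There are $m$ treated units, $n$ control units and $T_0$ pre-treatment periods. The pre-treatment outcomes of the two groups form matrices $Y\in\mathbb R^{T_0\times m}$ and $X\in\mathbb R^{T_0\times n}$, related by

$$Y=X\Theta^*+E .$$

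The weight matrix $\Theta^*\in\mathbb R^{n\times m}$ has support $\mathcal S$, of size $s$.

SSA also assume no anticipation and consistency, which give these matrices their causal meaning. Our argument uses only $E=Y-X\Theta^*$. It applies to each realization of the data, so the design may be random and the dependence across time and units is arbitrary.

### 3.1 Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The nuclear, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. The matrix $\Delta_{\mathcal S}$ agrees with $\Delta$ on $\mathcal S$ and is zero elsewhere.

If $M=\sum_i\sigma_iu_iv_i^\top$ is a singular value decomposition and $\|Q\|_2\le1$, then

$$\langle Q,M\rangle=\sum_i\sigma_i\,u_i^\top Qv_i\le\|M\|_* .\tag{1}$$

Fix a singular value decomposition $E=U_ED_EV_E^\top$ with $D_E$ square. Zero singular values may be kept or dropped. Put

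$$W=U_EV_E^\top,\qquad G=\frac{X^\top W}{\sqrt{T_0}} .$$

Then $\|W\|_2\le1$ and $\langle W,E\rangle=\operatorname{tr}D_E=\|E\|_*$.

## 4 Methodology

For a tuning parameter $\lambda>0$, the estimator $\widehat\Theta$ is any minimizer of

$$\mathcal L(\Theta)=\frac1{\sqrt{T_0}}\|Y-X\Theta\|_*+\lambda\|\Theta\|_1 .$$

We transfer the term $\langle W,Y-X\Theta\rangle/\sqrt{T_0}$ from the loss to the penalty. This gives the identity

$$\mathcal L(\Theta)=R(\Theta-\Theta^*)+h(\Theta)+\frac{\langle W,Y\rangle}{\sqrt{T_0}},\tag{2}$$

where

$$R(\Delta)=\frac{\|E-X\Delta\|_*-\langle W,E-X\Delta\rangle}{\sqrt{T_0}},\qquad h(\Theta)=\sum_{i,j}\bigl(\lambda|\Theta_{ij}|-G_{ij}\Theta_{ij}\bigr).$$

The last term of (2) is constant. We have $R\ge0$ by (1), and $R(0)=0$. Thus the new loss is minimized at $\Theta^*$, and the estimator can move away from $\Theta^*$ only as far as a decrease in $h$ pays for the increase in $R$.

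## 5 Statistical Guarantees

Fix $c>1$. For $r\in(0,\infty]$, define the cone and the curvature

$$\mathcal C=\Bigl\{\Delta\ne0:\ \|\Delta_{\mathcal S^c}\|_1\le\frac{c+1}{c-1}\|\Delta_{\mathcal S}\|_1\Bigr\},\qquad \phi_r=\inf_{\Delta\in\mathcal C,\ \|\Delta\|_F\le r}\frac{R(\Delta)}{\|\Delta\|_F^2},$$

with the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

**Assumption 5.1.** The radius $r$ satisfies $\phi_r>0$ and $(c+1)\lambda\sqrt s/(c\phi_r)<r$.

For $r=\infty$ the second requirement is automatic.

**Theorem 1 (Estimation Error).** *Under Assumption 5.1, if $\lambda\ge c\|G\|_{\max}$, then*

$$\|\widehat\Theta-\Theta^*\|_F\le\frac{(c+1)\lambda\sqrt s}{c\,\phi_r}.\tag{3}$$

This contains Theorem 1 of SSA. That theorem asserts (3) with $\phi_r$ replaced by

$$\phi=\inf_{\Delta\in\mathcal C}\frac{\sup_Q\langle Q-W,\,E-X\Delta\rangle}{\sqrt{T_0}\,\|\Delta\|_F^2},$$

assuming that $\phi\ge b>0$ almost surely and that

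$$\lambda\ge c\|G\|_{\max}+\frac c{\sqrt{T_0}}\sup_{Z\in\Lambda}\|X^\top Z\|_{\max},\tag{4}$$

where $\Lambda=\{Z:\|Z\|_2\le1,\ U_E^\top Z=0,\ ZV_E=0\}$. The supremum in $\phi$ is over $\|Q\|_*\le1$ in SSA and over $\|Q\|_2\le1$ in Molstad's original definition. Under either reading $\|Q\|_2\le1$, so (1) gives $\phi\le\phi_\infty$. The second term of (4) is nonnegative. Hence the theorem of SSA follows by taking $r=\infty$.

The case $r=\infty$ has a defect, however. If $s\ge1$, then $t\Theta^*\in\mathcal C$ for every $t>0$. The triangle inequality and (1) give

$$R(t\Theta^*)\le\frac{2t\,\|X\Theta^*\|_*}{\sqrt{T_0}} .$$

Dividing by $t^2\|\Theta^*\|_F^2$ and letting $t\to\infty$ shows that $\phi\le\phi_\infty=0$. So the curvature assumption of SSA fails whenever $\Theta^*\ne0$. A finite radius repairs this, as the next result shows.

**Assumption 5.2.** We have $s\ge1$, and there is $\kappa>0$ such that $\|X\Delta\|_F\ge\kappa\sqrt{T_0}\,\|\Delta\|_F$ for all $\Delta\in\mathcal C$.

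This is the usual restricted eigenvalue condition. It does not involve $E$, and it allows $n>T_0$.

**Corollary 1.** *Let Assumption 5.2 hold, and let $\tau>0$ satisfy $\|E\|_2\le\tau\sqrt{T_0}$. Suppose that*

$$c\|G\|_{\max}\le\lambda\le\frac{(c-1)\kappa}{9(c+1)\sqrt s}.\tag{5}$$

*Then Assumption 5.1 holds with $r=\tau/\kappa$ and $\phi_r\ge\kappa^2/(9\tau)$. Consequently,*

$$\|\widehat\Theta-\Theta^*\|_F\le\frac{9(c+1)\,\tau\lambda\sqrt s}{c\,\kappa^2}.\tag{6}$$

For Gaussian errors this gives the familiar Lasso rate, with a tuning parameter that does not depend on the noise level.

**Corollary 2.** *Condition on a design $X$ that satisfies Assumption 5.2 and has columns of Euclidean norm at most $\sqrt{T_0}$. Suppose that the entries of $E$ are conditionally independent $N(0,\sigma^2)$ variables, with $\sigma>0$. Let $d=\max\{T_0,m\}$ and $\alpha\in(0,1)$. If $\lambda=c\sqrt{2\log(2nm/\alpha)/d}$ satisfies the upper bound in (5), then with probability at least $1-\alpha-e^{-d/2}$,*

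$$\|\widehat\Theta-\Theta^*\|_F\le\frac{27(c+1)\sigma}{\kappa^2}\sqrt{\frac{2s\log(2nm/\alpha)}{T_0}} .$$

## 6 Discussion

Identity (2) explains both constants in the main theorem. The summands of $h$ have slopes of magnitude between $(c-1)\lambda/c$ and $(c+1)\lambda/c$. The ratio of these two numbers defines the cone, and the larger one appears in the bound. The argument also covers the decomposable penalties of Theorem 3 in the supplement of SSA, as shown at the end of Section A.1.

Two limits should be noted. Corollary 2 needs $s\log(2nm/\alpha)$ to be at most a small multiple of $\kappa^2\max\{T_0,m\}$, which is restrictive when many treated units each have a nonzero weight. We also make no claim about Corollary 1 of SSA or the treatment effect bound they derive from it. Their proof of that corollary uses $\|AB\|_{\max}\le\|A\|_{\max}\|B\|_{\max}$, which fails for a row and a column of ones. Those two results therefore need a separate argument.

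---

# Supplementary Material

## A Proofs

Section A.1 is the entire proof of the main theorem and uses only (1) and (2). The remaining sections concern the corollaries.

### A.1 Proof of Theorem 1

Since $|G_{ij}|\le\lambda/c$, each summand $t\mapsto\lambda|t|-G_{ij}t$ of $h$ has two properties:

- it is Lipschitz with constant $(c+1)\lambda/c$;
- it vanishes at $0$ and is at least $(c-1)\lambda|t|/c$.

Let $0<\|\Delta\|_F\le r$ and $\mathcal L(\Theta^*+\Delta)\le\mathcal L(\Theta^*)$. Apply (2), then the first property on $\mathcal S$ and the second on $\mathcal S^c$:

$$0\le R(\Delta)\le h(\Theta^*)-h(\Theta^*+\Delta)\le\frac{c+1}c\lambda\|\Delta_{\mathcal S}\|_1-\frac{c-1}c\lambda\|\Delta_{\mathcal S^c}\|_1 .\tag{7}$$

The two ends of (7) say that $\Delta\in\mathcal C$. By the definition of $\phi_r$, (7) and the Cauchy–Schwarz inequality,

$$\phi_r\|\Delta\|_F^2\le R(\Delta)\le\frac{c+1}c\lambda\sqrt s\,\|\Delta\|_F .\tag{8}$$

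Taking $\Delta=\widehat\Theta-\Theta^*$ proves (3) whenever $\|\widehat\Theta-\Theta^*\|_F\le r$, the case $\widehat\Theta=\Theta^*$ being trivial. In particular, this settles $r=\infty$.

If $\|\widehat\Theta-\Theta^*\|_F>r$, shrink $\widehat\Theta-\Theta^*$ to a matrix $\Delta$ of norm $r$. Convexity gives $\mathcal L(\Theta^*+\Delta)\le\mathcal L(\Theta^*)$. Then (8) yields $r\le(c+1)\lambda\sqrt s/(c\phi_r)$, contrary to Assumption 5.1. ∎

**Comparison with the original proof.** The subdifferential bound of SSA (their Lemma C.1) is not needed, because only the single matrix $W$ is used. This is why the supremum over $\Lambda$ disappears. Their cone lemma (C.2) is read off from the ends of (7). The inequality they import from Molstad (C.3) is replaced by identity (2). The decomposability lemma (C.4) and the dual norm estimates are replaced by the two scalar properties above.

**Decomposable penalties.** Replace $\|\cdot\|_1$ by a seminorm $g$. Suppose that $g(\Theta^*+B)=g(\Theta^*)+g(B)$ for all $B$ orthogonal to a subspace $\mathcal N$. Suppose also that $\langle G,A\rangle\le\lambda g(A)/c$ for all $A$, which is the dual norm condition $\lambda\ge c\,\tilde g(G)$. Write $\Delta=A+B$ with $A\in\mathcal N$ and $B\in\mathcal N^\perp$. For $h=\lambda g-\langle G,\cdot\rangle$, the triangle inequality gives

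$$h(\Theta^*)-h(\Theta^*+\Delta)\le\lambda\{g(A)-g(B)\}+\frac\lambda c\{g(A)+g(B)\} .$$

This is the last step of (7), with $g(A)$ and $g(B)$ in place of $\|\Delta_{\mathcal S}\|_1$ and $\|\Delta_{\mathcal S^c}\|_1$. Make the same replacement in $\mathcal C$. The rest of the proof then gives (3) with $\sqrt s$ replaced by $\sup_{0\ne A\in\mathcal N}g(A)/\|A\|_F$, which contains Theorem 3 of SSA.

### A.2 Proof of Corollary 1

Let $\Delta\in\mathcal C$ with $\|\Delta\|_F\le r=\tau/\kappa$, and put $x=\|X\Delta\|_F/\sqrt{T_0}\ge\kappa\|\Delta\|_F$. On the cone, $\|\Delta\|_1\le\frac{2c}{c-1}\sqrt s\,\|\Delta\|_F$. Hence (5) gives

$$\|G\|_{\max}\|\Delta\|_1\le\frac{2\lambda\sqrt s}{(c-1)\kappa}\,x\le\frac x3 .$$

Since $W^\top X\Delta=\sqrt{T_0}\,G^\top\Delta$, it follows that

$$\frac1{T_0}\operatorname{tr}\{(W^\top X\Delta)^2\}=\sum_{i,j,k,l}G_{ik}\Delta_{il}G_{jl}\Delta_{jk}\le\|G\|_{\max}^2\|\Delta\|_1^2\le\frac{x^2}9 .$$

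Apply Lemma A.1 with $H=X\Delta$, using $\|E-X\Delta\|_2\le\sqrt{T_0}\,(\tau+x)$. This gives $\frac89x^2\le4(\tau+x)R(\Delta)$. The function $x^2/(\tau+x)$ is increasing for $x\ge0$, and $\kappa\|\Delta\|_F\le\tau$, so

$$R(\Delta)\ge\frac{2\kappa^2\|\Delta\|_F^2}{9(\tau+\kappa\|\Delta\|_F)}\ge\frac{\kappa^2}{9\tau}\|\Delta\|_F^2 .$$

Thus $\phi_r\ge\kappa^2/(9\tau)$. By (5),

$$\frac{(c+1)\lambda\sqrt s}{c\,\phi_r}\le\frac{9(c+1)\tau\lambda\sqrt s}{c\,\kappa^2}\le\frac{c-1}c\cdot\frac\tau\kappa<r .$$

So Assumption 5.1 holds, and Theorem 1 gives (6). ∎

### A.3 Proof of Corollary 2

We use two standard bounds, valid for $t>0$.

- A coordinate $\xi$ of a uniform point on the unit sphere of $\mathbb R^d$ satisfies $P(|\xi|>t)\le2e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2).
- A $T_0\times m$ matrix of independent standard normal entries has operator norm above $\sqrt{T_0}+\sqrt m+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

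Almost surely $E$ has full rank, so $W$ is determined by $E$. The law of $W$ is therefore invariant under orthogonal transformations on either side. Fix unit vectors $u\in\mathbb R^{T_0}$ and $v\in\mathbb R^m$. If $T_0\ge m$, then $Wv$ is uniform on the unit sphere of $\mathbb R^d$. Otherwise $W^\top u$ is. In both cases $u^\top Wv$ has the law of $\xi$.

Each entry of $G$ is such a variable times a factor in $[0,1]$. A union bound gives

$$P\bigl(\|G\|_{\max}>\lambda/c\bigr)\le2nm\,e^{-d\lambda^2/(2c^2)}=\alpha .$$

The second bound, with $t=\sqrt d$, gives $\|E\|_2\le3\sigma\sqrt d$ outside an event of probability at most $e^{-d/2}$. Now apply Corollary 1 with $\tau=3\sigma\sqrt{d/T_0}$. ∎

### A.4 Auxiliary Results

**Lemma A.1.** *For any $H\in\mathbb R^{T_0\times m}$, the matrix $M=E-H$ satisfies*

$$\|H\|_F^2-\operatorname{tr}\{(W^\top H)^2\}\le4\|M\|_2\bigl(\|M\|_*-\langle W,M\rangle\bigr).$$

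**Proof.** Consider the symmetric bilinear form $q(A,B)=\langle A,B\rangle-\operatorname{tr}(W^\top AW^\top B)$. Since $W^\top EW^\top=E^\top$, we have $q(E,\cdot)=0$. The left side of the claim is therefore $q(H,H)=q(M,M)$.

Take a singular value decomposition $M=\sum_i\sigma_iu_iv_i^\top$ and put $a_{ij}=u_i^\top Wv_j$. Then $\sum_ja_{ij}^2\le1$ for each $i$, because $\|W\|_2\le1$. Using $-2\sigma_i\sigma_ja_{ij}a_{ji}\le\sigma_i^2a_{ij}^2+\sigma_j^2a_{ji}^2$, we obtain

$$
\begin{aligned}
q(M,M)&=\sum_i\sigma_i^2(1-a_{ii}^2)-\sum_{i\ne j}\sigma_i\sigma_ja_{ij}a_{ji}\\
&\le\sum_i\sigma_i^2\Bigl(1-a_{ii}^2+\sum_{j\ne i}a_{ij}^2\Bigr)\\
&\le2\sum_i\sigma_i^2(1-a_{ii}^2)\le4\|M\|_2\sum_i\sigma_i(1-a_{ii}).
\end{aligned}
$$

The last sum equals $\|M\|_*-\langle W,M\rangle$. ∎
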